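\documentclass[a4paper]{article}

\usepackage{amsmath, amsfonts, amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1.2in]{geometry}

\newcommand{\T}{\mathrm{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A short proof of consistency and asymptotic normality\\
  for adaptively-structured mixed models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{Ogden2024} proved that the penalized maximum likelihood estimator
in an adaptively-structured mixed model is consistent and asymptotically
normal. We give a short proof under the same assumptions. When
parameterized by uncentred moments, the model is a linear regression for
the responses and their pairwise products, and the score is a weighted
residual. This gives one expansion of the score, valid on the whole
parameter space. Integrating it proves consistency, and solving it proves
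asymptotic normality. The only limit theorems needed for sums are the
ordinary law of large numbers and central limit theorem. Parametric rates
for the fitted mean, covariance and cluster-specific predictors follow
without further work.
\end{abstract}

\section{Introduction}

This paper gives a short proof of the main theorem of \citet{Ogden2024} on
adaptively-structured mixed models. The data are pairs $(x_{ij},Y_{ij})$
from $d$ independent clusters, modelled as
\begin{equation}
  \label{eq:model}
  Y_{ij}=f_0(x_{ij})+\sum_{k=1}^K u_{ik}f_k(x_{ij})+\epsilon_{ij},
  \qquad i=1,\ldots,d,\quad j=1,\ldots,n_i,
\end{equation}
with normal random effects $u_{ik}$, normal errors $\epsilon_{ij}$ and
unknown splines $f_0,\ldots,f_K$. The theorem states that the penalized
maximum likelihood estimator is consistent and asymptotically normal as
$d\to\infty$.

The log-likelihood is not concave, and the spline coefficients obey
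nonlinear constraints. A proof has three tasks:
\begin{enumerate}
\item \emph{Global control.} Maximizers far from the true parameter must be
  ruled out.\label{task:global}
\item \emph{Local expansion.} The score must be linearized between the
  true parameter and the estimate.\label{task:local}
\item \emph{Nonsingular information.} The linearized equations must be
  invertible.\label{task:info}
\end{enumerate}

We base all three on one identity. There is a parameter $\omega$, with true
value $\omega_0$, in which the expected score of a cluster is exactly
\[
  -J(\omega)(\omega-\omega_0),
\]
however far $\omega$ is from $\omega_0$. Here $J(\omega)$ is a positive
definite weighted Gram matrix. The sample version of this identity,
Lemma~\ref{lem:score}, settles tasks~\ref{task:global}
and~\ref{task:local} together. It reduces task~\ref{task:info} to
differentiating one eigenvector equation.

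\section{Background}

\subsection{The existing proof treats the three tasks separately}

For task~\ref{task:global}, \citet{Ogden2024} combines envelope and
Lipschitz bounds for the log-likelihood, a uniform law of large numbers, a
Kullback--Leibler identification argument and Theorem~5.7 of
\citet{vanDerVaart1998}. Task~\ref{task:local} uses a second set of bounds,
for the score, and Theorem~5.21 of the same book, whose proof rests on the
theory of Donsker classes. Task~\ref{task:info} repeats the identification
argument for derivatives, and then eliminates a skew-symmetric matrix of
infinitesimal rotations.

A classical Taylor argument \citep{NeweyMcFadden1994} could replace
Theorem~5.21. It would still need a separate proof of consistency, uniform
convergence of both the log-likelihood and its Hessian, and both
identification arguments. Our proof has one uniform convergence statement,
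proved directly, and one identification argument for the design. For the
latter we follow Ogden in using off-diagonal second moments.

\subsection{Other results for reduced-rank models concern growing bases}

Model~\eqref{eq:model} has the reduced-rank form of \citet{James2000}.
\citet{PaulPeng2009} and \citet{He2024} obtain convergence rates in such
models as the spline basis grows, by working with the geometry of the
constraint manifold. They assume a zero mean and a design density bounded
above and below, so their results do not cover the theorem considered here.

\subsection{The least-squares form of the score is classical}

In an exponential family, the likelihood equations are weighted
least-squares equations \citep{Wedderburn1974, Charnes1976}.
\citet{ZhaoPrentice1990} apply this to responses and their pairwise
products. \citet{Anderson1973} and \citet{Goldstein1986} give such
equations for normal models with linear covariance structure, and their
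work is the closest in spirit to ours. Our final linearization is the usual
one for nonlinear regression \citep{Jennrich1969}, and differentiation of
an eigenvector equation is also standard \citep{Magnus1985}. What we add
is the observation that uncentred moments make model~\eqref{eq:model}
linear on a convex set containing the whole parameter space, so that the
least-squares form also controls the global maximizer.

\section{Adaptively-structured mixed models}

\subsection{Define the model and the penalized likelihood}

In \eqref{eq:model}, the variables $u_{ik}\sim N(0,1)$ and
$\epsilon_{ij}\sim N(0,\sigma^2)$ are independent of one another and of the
design, by which we mean the sizes $n_i$ and covariates
$x_i=(x_{i1},\ldots,x_{in_i})$. We have $f_k(x)=\beta_k^\T b(x)$, where
$b=(b_1,\ldots,b_{n_B})^\T$ is a fixed orthonormal cubic spline basis on a
compact interval $\mathcal I$. In particular, $b$ is continuous and its
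values span $\mathbb R^{n_B}$.

Put $\eta=\log\sigma$ and $\theta=(\beta_0,\beta_1,\ldots,\beta_K,\eta)$.
Let $\Theta_\perp$ be the set of $\theta$ for which
$\beta_1,\ldots,\beta_K$ are mutually orthogonal. Such a $\theta$ is
\emph{canonical} if $\|\beta_1\|\geq\cdots\geq\|\beta_K\|$ and the first
coordinates $\beta_{11},\ldots,\beta_{K1}$ are nonnegative.

Write $\ell_i$ for the normal log-density of
$Y_i=(Y_{i1},\ldots,Y_{in_i})^\T$ given the design, and
$\ell=\sum_{i=1}^d\ell_i$. For a fixed smoothing parameter $\gamma$ and
spline penalty matrix $S$, the criterion to be maximized is
\[
  \ell_p(\theta)=\ell(\theta)-q(\theta),
  \qquad
  q(\theta)=\frac{\gamma}{2\sigma^2}\sum_{k=0}^K\beta_k^\T S\beta_k .
\]

\subsection{Parameterize the orthogonality constraint}
\label{sec:chart}

The limiting distribution is stated in the working coordinates of
\citet{Ogden2024}. Fix $a\in\{1,\ldots,n_B-K+1\}$. For a vector $z\neq0$,
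form $v$ by adding $\|z\|$ to the $a$th coordinate of $z$ if $z_a\geq0$,
and subtracting it otherwise. The reflection $I-2vv^\T/v^\T v$ sends $z$ to
the $a$th axis. Deleting its $a$th column therefore leaves a matrix
$H_a^*(z)$ whose columns are an orthonormal basis of $z^\perp$.

For $\psi=(\beta_0,\alpha_1,\ldots,\alpha_K,\eta)$, with nonzero
$\alpha_k\in\mathbb R^{n_B-k+1}$, define $\theta=T_a(\psi)$ by
\[
  P_0=I,\qquad \beta_k=P_{k-1}\alpha_k\quad(1\leq k\leq K),\qquad
  P_k=P_{k-1}H_a^*(\alpha_k)\quad(1\leq k<K).
\]
By induction, the columns of $P_k$ are an orthonormal basis of
$\{\beta_1,\ldots,\beta_k\}^\perp$. Hence $T_a$ is a bijection onto the
points of $\Theta_\perp$ with $\beta_1,\ldots,\beta_K$ nonzero. Its inverse
is given by the same recursion with $\alpha_k=P_{k-1}^\T\beta_k$.

The matrix $H_a^*(z)$ is smooth wherever $z_a\neq0$. So if
$(\alpha_k)_a\neq0$ for all $k<K$, then $T_a$ is smooth near $\psi$, and
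the inverse recursion extends $T_a^{-1}$ smoothly to a Euclidean
neighbourhood of $T_a(\psi)$. By the chain rule, $DT_a(\psi)$ is then
injective.

\subsection{Write the model as a linear regression}

Define the moment parameter
\[
  \omega=\omega(\theta)=(\beta_0,R,\sigma^2),
  \qquad R=\sum_{k=0}^K\beta_k\beta_k^\T,
\]
regarded as a vector by listing the upper triangle of $R$. Because the sum
includes $k=0$, the first two moments given the design are linear in
$\omega$:
\begin{equation}
  \label{eq:moments}
  \begin{aligned}
  E(Y_{ij}\mid n_i,x_i)&=b(x_{ij})^\T\beta_0,\\
  E(Y_{ij}Y_{il}\mid n_i,x_i)&=b(x_{ij})^\T R\,b(x_{il})+\sigma^2 1_{\{j=l\}}.
  \end{aligned}
\end{equation}
Let $t(y)$ list the coordinates $y_j$ and the products $y_jy_l$,
$j\leq l$. Then \eqref{eq:moments} says that $t(Y_i)$ has conditional mean
$A_i\omega$, for a matrix $A_i$ that depends only on the design.

The nondegenerate normal densities on $\mathbb R^n$ form an exponential
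family $\exp\{\zeta^\T t(y)-\kappa(\zeta)\}$. In it, $t$ has mean
$\tau=\nabla\kappa(\zeta)$ and positive definite variance
$V=\nabla^2\kappa(\zeta)=\partial\tau/\partial\zeta^\T$. The vector $\tau$
determines the distribution and ranges over an open set $\mathcal T_n$, on
which $V=V(\tau)$ is smooth. This set is convex, because a mixture of
nondegenerate normal distributions has a positive definite covariance
matrix. The score for $\zeta$ is $t-\tau$, so the score for $\tau$ is
$V^{-1}(t-\tau)$.

We may therefore regard $\ell_i$ as a function of $\omega$, defined
whenever $A_i\omega\in\mathcal T_{n_i}$, with no constraint on the rank of
$R$. Its gradient is a weighted residual:
\begin{equation}
  \label{eq:score}
  \nabla\ell_i(\omega)=W_i(\omega)\{t(Y_i)-A_i\omega\},
  \qquad W_i(\omega)=A_i^\T V(A_i\omega)^{-1}.
\end{equation}

\section{Asymptotic theory}

\subsection{State the regularity conditions}

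Throughout, $K$ and $\gamma$ are fixed, and the data follow
model~\eqref{eq:model} with canonical parameter $\theta_0$. Expectations
are taken under $\theta_0$ unless indicated otherwise. The conditions are
those of \citet{Ogden2024}.
\begin{enumerate}[label=(A\arabic*),ref=A\arabic*]
\item \emph{Cluster sizes.}\label{ass:n}
  The $n_i$ are independent and identically distributed, with
  $1\leq n_i\leq n_{\max}<\infty$ and $\operatorname{pr}(n_i\geq2)>0$.
\item \emph{Covariates.}\label{ass:x}
  Given the sizes, the $x_{ij}$ are independent draws from a distribution
  $P_X$ whose support is $\mathcal I$.
\item \emph{Parameter space.}\label{ass:compact}
  The set $\Theta_c\subset\Theta_\perp$ is compact and contains all
  canonical points within some positive distance of $\theta_0$. On
  $\Theta_c$ we have $\|\beta_1\|>\cdots>\|\beta_K\|>0$ and $\beta_{k1}>0$
  for $1\leq k\leq K$.
\item \emph{Working coordinates.}\label{ass:chart}
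  At $\psi_0=T_a^{-1}(\theta_0)$ we have $(\alpha_k)_a\neq0$ for all $k<K$.
\end{enumerate}
Let $\hat\theta$ be any measurable maximizer of $\ell_p$ over $\Theta_c$.
All limits are as $d\to\infty$.

\subsection{Results at population level}

The main result is Theorem~1 of \citet{Ogden2024}.

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{ass:n}--\ref{ass:compact},
$\hat\theta\xrightarrow{p}\theta_0$. If Assumption~\ref{ass:chart} also
holds, then $\hat\psi=T_a^{-1}(\hat\theta)$ lies in any given neighbourhood
of $\psi_0$ with probability tending to one, the Fisher information
\[
  I_a(\psi_0)
  =E\bigl[-\nabla_\psi^2\,\ell_i\{T_a(\psi)\}\big|_{\psi=\psi_0}\bigr]
\]
is positive definite, and
\[
  d^{1/2}(\hat\psi-\psi_0)\xrightarrow{d}N\{0,I_a(\psi_0)^{-1}\}.
\]
\end{theorem}

The proofs are in Appendix~\ref{app:proofs}. They also give the other two
theorems of \citet{Ogden2024}, with rates in place of the consistency
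statements. Write $m(x)=f_0(x)$ and $C(x,x')=\sum_{k=1}^Kf_k(x)f_k(x')$ for
the population mean and covariance, and $\hat m$ and $\hat C$ for their
values at $\hat\theta$.

\begin{theorem}
\label{thm:pop}
Under Assumptions~\ref{ass:n}--\ref{ass:compact}, $\hat m-m$ and
$\hat C-C$ are $O_p(d^{-1/2})$ in the supremum norm. If
Assumption~\ref{ass:chart} also holds, then for $x,x'\in\mathcal I$ each of
$d^{1/2}\{\hat m(x)-m(x)\}$ and $d^{1/2}\{\hat C(x,x')-C(x,x')\}$ converges
in distribution to $N\{0,w^\T I_a(\psi_0)^{-1}w\}$, where $w$ is the
gradient at $\psi_0$ of the quantity being estimated.
\end{theorem}

\subsection{Results at individual level}

The trajectory of cluster $i$ is $\mu_i=f_0+\sum_{k=1}^Ku_{ik}f_k$. The last
result compares its fitted predictor with the oracle predictor.

\begin{theorem}
\label{thm:traj}
Under Assumptions~\ref{ass:n}--\ref{ass:compact}, for fixed $i$ and
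$x\in\mathcal I$,
\[
  E_{\hat\theta}\{\mu_i(x)\mid Y_i,x_i\}
  -E_{\theta_0}\{\mu_i(x)\mid Y_i,x_i\}=O_p(d^{-1/2}).
\]
\end{theorem}

\section{Discussion}

The proof does its probability in a linear model, and brings in
orthogonality only to recover $\theta$ and $\psi$ from $\omega$. This
separation shows which assumptions matter. The bound \eqref{eq:rate} below
uses Assumption~\ref{ass:compact} only through the facts that $\Theta_c$ is
compact and contains $\theta_0$. The rates in Theorems~\ref{thm:pop}
and~\ref{thm:traj} therefore remain valid when component norms are tied or
zero, and so when $K$ is chosen too large. Like the original theorem, the
argument does not address a growing basis or the selection of $K$ and
$\gamma$ from the data.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Put $\omega_0=\omega(\theta_0)$ and $\hat\omega=\omega(\hat\theta)$, and
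let $\Omega$ be the convex hull of $\omega(\Theta_c)$, a compact set. For
each size $n\leq n_{\max}$, the vectors $A_i\omega$ with
$x_i\in\mathcal I^n$ and $\omega\in\Omega$ form a compact set, which lies
in $\mathcal T_n$ by convexity. Hence $A_i$, $W_i$ and the first two
derivatives of $W_i$ are bounded on $\Omega$ by a nonrandom constant.

Given the design, $e_i=t(Y_i)-A_i\omega_0$ has mean zero and bounded
variance $V(A_i\omega_0)$. Define
\[
  J(\omega)=E\{A_i^\T V(A_i\omega)^{-1}A_i\},
  \qquad J_0=J(\omega_0),
  \qquad U_d=\frac1d\sum_{i=1}^dW_i(\omega_0)e_i .
\]
The summands have mean zero and variance $J_0$, so
$d^{1/2}U_d\xrightarrow{d}N(0,J_0)$.

\begin{lemma}
\label{lem:score}
Under Assumptions~\ref{ass:n}--\ref{ass:compact}, $J$ is continuous and
positive definite on $\Omega$, and
\begin{equation}
  \label{eq:expansion}
  d^{-1}\nabla\ell(\omega)
  =U_d-\{J(\omega)+\Delta_d(\omega)\}(\omega-\omega_0),
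  \qquad \omega\in\Omega,
\end{equation}
for matrices $\Delta_d(\omega)$ with
$\sup_\Omega\|\Delta_d\|\xrightarrow{p}0$.
\end{lemma}

\begin{proof}
The bounds above make $J$ Lipschitz. Suppose that $h^\T J(\omega)h=0$,
where $h=(h_1,h_2,h_3)$ is partitioned like $\omega$. Then $A_ih=0$ almost
surely. By \eqref{eq:moments} and Assumptions~\ref{ass:n}
and~\ref{ass:x}, $b(x)^\T h_1=0$ and $b(x)^\T h_2b(x')=0$ for
$(P_X\otimes P_X)$-almost all $(x,x')$, and hence on all of
$\mathcal I^2$ by continuity. The values of $b$ span $\mathbb R^{n_B}$, so
$h_1=0$ and $h_2=0$. The case $j=l$ of \eqref{eq:moments} then gives
$h_3=0$. Thus $J(\omega)$ is positive definite.

Write $\delta=\omega-\omega_0$. By \eqref{eq:score},
\begin{equation}
  \label{eq:exact}
  \nabla\ell_i(\omega)
  =W_i(\omega)e_i-W_i(\omega)A_i\delta
  =W_i(\omega_0)e_i-M_i(\omega)\delta,
\end{equation}
where, with $D$ denoting the Jacobian in $\omega$,
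\[
  M_i(\omega)=W_i(\omega)A_i-\int_0^1D(W_ie_i)(\omega_0+s\delta)\,ds .
\]
The integral is linear in $e_i$, with bounded coefficients determined by
the design, so it has mean zero. Therefore $E\{M_i(\omega)\}=J(\omega)$.
Equation~\eqref{eq:expansion} holds with $\Delta_d=d^{-1}\sum_iM_i-J$,
which tends to zero in probability at each $\omega$ by the law of large
numbers.

Finally, $\Delta_d$ is Lipschitz on $\Omega$, with constant $L_d$ at most a
fixed multiple of $1+d^{-1}\sum_i\|e_i\|$. Using a finite
$\varepsilon$-net of $\Omega$ gives
$\sup_\Omega\|\Delta_d\|\leq o_p(1)+\varepsilon L_d$. Since $L_d=O_p(1)$
and $\varepsilon$ is arbitrary, the convergence is uniform.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Integrate the expansion.}
Let $c>0$ be the minimum over $\Omega$ of the smallest eigenvalue of $J$.
With probability tending to one, $\sup_\Omega\|\Delta_d\|\leq c/2$. On this
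event, put $\delta=\hat\omega-\omega_0$ and integrate \eqref{eq:expansion}
along the segment from $\omega_0$ to $\hat\omega$. Since
$\ell_p(\hat\theta)\geq\ell_p(\theta_0)$,
\[
  -\frac2d\max_{\Theta_c}|q|
  \leq\frac{\ell(\hat\omega)-\ell(\omega_0)}d
  \leq\delta^\T U_d-\frac c2\|\delta\|^2\int_0^1s\,ds
  \leq\|U_d\|\,\|\delta\|-\frac c4\|\delta\|^2 .
\]
As $U_d=O_p(d^{-1/2})$, this quadratic inequality gives
\begin{equation}
  \label{eq:rate}
  \hat\omega-\omega_0=O_p(d^{-1/2}).
\end{equation}

Now $\omega(\theta)$ determines $\beta_0$, $\eta$ and
$Q=R-\beta_0\beta_0^\T=\sum_{k=1}^K\beta_k\beta_k^\T$. On $\Theta_\perp$,
\begin{equation}
  \label{eq:eigen}
  Q\beta_k=\|\beta_k\|^2\beta_k,\qquad k=1,\ldots,K.
\end{equation}
On $\Theta_c$, therefore, $\|\beta_k\|^2$ is the $k$th largest eigenvalue
of $Q$ and is simple. Together with $\beta_{k1}>0$, this determines
$\beta_k$. So $\theta\mapsto\omega(\theta)$ is a continuous injection of
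the compact set $\Theta_c$. Its inverse is then continuous, and
\eqref{eq:rate} gives $\hat\theta\xrightarrow{p}\theta_0$.

\medskip
\noindent\emph{Change coordinates.}
Suppose that Assumption~\ref{ass:chart} holds. By Section~\ref{sec:chart},
$\hat\psi\xrightarrow{p}\psi_0$ and $g(\psi)=\omega\{T_a(\psi)\}$ is smooth
near $\psi_0$. Let $G=Dg(\psi_0)$. By \eqref{eq:exact},
$\nabla\ell_i(\omega_0)$ has mean zero and
$-\nabla^2\ell_i(\omega_0)=M_i(\omega_0)$ has mean $J_0$. The chain rule
gives $I_a(\psi_0)=G^\T J_0G$, which is positive definite if $G$ is
injective.

Suppose that $Gv=0$, and let a dot denote the derivative at $\psi_0$ in the
direction $v$. Then $\dot\beta_0$, $\dot\eta$ and $\dot Q$ vanish, so
differentiating \eqref{eq:eigen} gives
\[
  (Q-\|\beta_k\|^2I)\dot\beta_k=2(\beta_k^\T\dot\beta_k)\beta_k .
\]
The left side is orthogonal to $\beta_k$ and the right side is parallel to
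it, so both are zero. Hence $\dot\beta_k$ is orthogonal to $\beta_k$ and,
as the eigenvalue is simple, also parallel to it. Thus every $\dot\beta_k$
vanishes, so $DT_a(\psi_0)v=0$ and $v=0$.

\medskip
\noindent\emph{Solve the expansion.}
The inequalities in Assumption~\ref{ass:compact} are strict at $\theta_0$,
so $T_a$ maps a neighbourhood of $\psi_0$ into $\Theta_c$. With probability
tending to one, $\hat\psi$ is therefore a stationary point of
$\ell_p\circ T_a$, and
\[
  Dg(\hat\psi)^\T d^{-1}\nabla\ell(\hat\omega)
  =d^{-1}\nabla(q\circ T_a)(\hat\psi)=O_p(d^{-1}).
\]
Substitute \eqref{eq:expansion}, and use $Dg(\hat\psi)=G+o_p(1)$,
$J(\hat\omega)=J_0+o_p(1)$ and
$\hat\omega-\omega_0=\{G+o_p(1)\}(\hat\psi-\psi_0)$, to obtain
\[
  \{G^\T J_0G+o_p(1)\}\,d^{1/2}(\hat\psi-\psi_0)
  =G^\T d^{1/2}U_d+o_p(1).
\]
The right side converges in distribution to $N(0,G^\T J_0G)$. Multiplying
by the inverse of the matrix on the left gives the limit
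$N\{0,I_a(\psi_0)^{-1}\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pop}}

\begin{proof}
Both $m(x)=b(x)^\T\beta_0$ and
$C(x,x')=b(x)^\T(R-\beta_0\beta_0^\T)b(x')$ are polynomials in $\omega$,
with coefficients bounded in $x$ and $x'$. The rates follow from
\eqref{eq:rate}, and the normal limits from Theorem~\ref{thm:main} by the
delta method.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:traj}}

\begin{proof}
The predictor is $m(x)+c_i^\T\Sigma_i^{-1}(Y_i-m_i)$. Here $c_i$ has
entries $C(x,x_{ij})$, and $m_i$ and $\Sigma_i$ are the mean and covariance
of $Y_i$ given the design. All three are polynomials in $\omega$ with
bounded coefficients, and $\Sigma_i^{-1}$ is bounded on $\Omega$ because
$A_i\omega$ stays in a compact subset of $\mathcal T_{n_i}$. The predictor
is thus Lipschitz on $\Omega$, with constant at most a fixed multiple of
$1+\|Y_i\|$, and \eqref{eq:rate} completes the proof.
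\end{proof}

\end{document}
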